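# The Price of a Majority Vote: Tame Geometry and the Capacity of Noisy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing and other stochastic classifiers predict by thresholding the probability that a noisy network accepts. We bound the capacity of such classifiers for ReLU networks with Gaussian noise, with no margin and no bound on the weights. We first prove that the acceptance probability is definable in an o-minimal structure, and we give an explicit, exponential bound on the VC dimension. We then determine the sample complexity of randomized smoothing under a weak density condition on the inputs. For $W$ weights and $N$ nodes it is $\Theta(WN/\varepsilon^2)$ in the worst case, and the density bound enters only through a double logarithm. The lower bound holds at constant depth, where the unsmoothed network has VC dimension $O(W\log W)$. Finally, we construct a one-parameter family of classifiers, definable in an o-minimal structure, whose Gaussian smoothing has infinite VC dimension.

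## 1 Introduction

The capacity of deterministic neural networks is well understood. A ReLU network with $W$ weights and $L$ layers has VC dimension $O(WL\log W)$ [3], and every fixed architecture built from operations definable in an o-minimal structure has finite VC dimension [24, 25]. Many predictors, however, end with an integral. Randomized smoothing [10], for instance, labels a point by a majority vote over its Gaussian perturbations. The known theorems on integration in o-minimal structures do not cover the Gaussian measure, and the known capacity bounds for averaged predictors diverge as the margin tends to zero. This leaves a basic question: is the class of smoothed networks learnable under the 0–1 loss, and with how many examples? To our knowledge, even the finiteness of its VC dimension was open.

We answer this question for ReLU networks in the *Smoothed Capacity Theorem*. The class is learnable under every distribution. Under a weak density condition, $\Theta(WN/\varepsilon^2)$ examples are necessary and sufficient in the worst case over architectures. The condition holds for any distribution once its inputs are jittered by a doubly exponentially small amount.

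The proof examines the acceptance probability from two sides. On the logical side, Gaussian measures of polyhedra satisfy a triangular system of differential equations, which makes them tame. On the spectral side, a network has substantial Hermite weight in degrees up to $2^{O(N)}$. Its smoothing therefore has a margin at most points, although that margin may be doubly exponentially small. We show that a margin $\gamma$ costs only $\log\log(1/\gamma)$ in capacity per weight, so this is enough.

Section 2 defines noisy networks and lists the results that we cite. Section 3 states and proves the theorem. Section 4 discusses related work, and Section 5 describes what remains open. Appendix A shows that o-minimality of the base classifier does not by itself imply learnability after smoothing.

## 2 Preliminaries

Throughout, $Z$ is a standard Gaussian vector, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. We write $\log$ for $\log_2$. The constant $C$ and all constants in $O(\cdot)$ are absolute.

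### 2.1 Noisy Networks

**Definition 2.1 (Noisy ReLU network).** A *noisy ReLU network* is a directed acyclic graph with $N$ nodes, of two kinds.

- The sources carry the coordinates of an input $x$ and of a noise vector $z\in\mathbb R^d$, where $d\ge1$.
- Each of the remaining $U$ nodes, called *units*, forms an affine combination of its predecessors. The last unit outputs this value, $f_\theta(x,z)$. The other units are *hidden* and apply $\max(0,\cdot)$ to it.

Each weight and bias is either a constant or a coordinate of $\theta\in\mathbb R^W$. Coordinates may be shared. Each is used at least once, so $W\le N^2$. At noise level $\sigma>0$, the *acceptance probability* is
$$F_\theta(x)=\Pr[f_\theta(x,\sigma Z)>0].$$

**Example 2.2 (Smoothed classifiers).** If $f_\theta(x,z)=g_\theta(x+z)$ for an ordinary ReLU network $g_\theta$, we call the network a *smoothed classifier*. Randomized smoothing predicts $\mathbf 1[F_\theta(x)>1/2]$, and its robustness certificates compare $F_\theta(x)$ with other levels [10]. Definition 2.1 also covers additive noise in hidden layers, ReLU decoders with Gaussian latent variables, and unrolled noisy recurrent networks.

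**Lemma 2.3 (Polyhedral decomposition).** *The set $\{z:f_\theta(x,\sigma z)>0\}$ is a disjoint union of $2^{U-1}$ possibly empty polyhedra $P_s$. Each is given by $U$ strict or weak affine inequalities in $z$. Their coefficients are polynomials in $(x,\theta)$ of degree at most $U$ in $\theta$.*

*Proof.* For a set $s$ of hidden units, replace the units in $s$ by the identity and the other hidden units by zero. The pre-activation $\ell_{s,j}$ of unit $j$ is then affine in $z$, with coefficients as stated. Define $P_s$ by $\ell_{s,j}>0$ for $j\in s$ and for the output unit, and by $\ell_{s,j}\le0$ for the other units. By induction along the graph, $P_s$ is the set of accepted $z$ whose active hidden units are exactly $s$. ∎

**Definition 2.4 (Dimensions).** The *pseudo-dimension* $\operatorname{Pdim}(F)$ is the largest $m$ for which there are pairs $(x_i,t_i)_{i\le m}$ such that $(\mathbf 1[F_\theta(x_i)>t_i])_i$ takes all $2^m$ values. The *fat-shattering dimension* $\operatorname{fat}_\gamma(F)$ requires in addition that each value is attained with $|F_\theta(x_i)-t_i|\ge\gamma$ for all $i$.

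For every level $t$, the classifiers $\mathbf 1[F_\theta>t]$ have VC dimension at most $\operatorname{Pdim}(F)$.

### 2.2 Assumptions and Cited Results

**Definition 2.5 (Diffuse distribution).** Let $B_\sigma$ be the uniform distribution on the centered ball of radius $\sigma$ in $\mathbb R^d$. A distribution $\mu$ is *$M$-diffuse* if $\mu\le M\,(\nu*B_\sigma)$ for some probability measure $\nu$.

A distribution bounded by $M_0$ times the uniform distribution on a ball of radius $R$ is diffuse with $M=M_0(1+\sigma/R)^d$. An arbitrary distribution convolved with $B_\zeta$, where $\zeta\le\sigma$, is diffuse with $M=(\sigma/\zeta)^d$.

**Example 2.6 (Doubly exponentially small margins).** Let $d=\sigma=1$. A network with $O(\log(1/w))$ units can alternate its label on consecutive intervals of length $w$ throughout $[-1/w,1/w]$. The Fourier series of the square wave and the Gaussian tail bound give $|F(x)-1/2|\le\exp(-\Omega(w^{-2}))$ on all of $[-1,1]$. So even for diffuse inputs, the margin can be doubly exponentially small in the size of the network.

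A *Pfaffian chain* on $\mathbb R^k$ of length $r$ and degree $\Delta$ is a sequence of analytic functions $g_1,\dots,g_r$ in which each partial derivative of $g_j$ is a polynomial of degree at most $\Delta$ in the variables and $g_1,\dots,g_j$. We use four published results.

- **(F1) Tameness** [25, 28, 30]. Every o-minimal expansion of the real field has an o-minimal expansion, its *Pfaffian closure*, that defines all members of all Pfaffian chains. A family of sets definable in an o-minimal structure has finite VC dimension.

- **(F2) Pfaffian sign patterns** ([19, 20]; combine [2, Theorem 7.6] with [13, Corollary 3.3]). Take $m\ge W$ functions on $\mathbb R^W$. Suppose each is an affine combination of the members of its own Pfaffian chain, of length at most $r$ and degree at most $\Delta$. Then they realize at most $2^{(Wr)^2}(4W\Delta)^{W(r+1)}(em/W)^W$ sign vectors in $\{-,+\}^m$.

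- **(F3) Polynomial sign patterns** [14, 29]. Any $m$ polynomials of degree at most $\Delta$ on $\mathbb R^W$ realize at most $(Cm\Delta)^W$ sign vectors in $\{-,0,+\}^m$.

- **(F4) VC theory** [2, Chapters 4 and 5]. For a class of VC dimension $V$, a sample of size $C(V+\log(1/\delta))/\varepsilon^2$ gives uniform convergence within $\varepsilon$ with probability $1-\delta$. Conversely, let $\varepsilon<1/C$. A possibly randomized learner that has excess error at most $\varepsilon$ with probability $0.99$, under all labeled distributions on $V$ shattered points, needs $\Omega(V/\varepsilon^2)$ examples.

## 3 The Smoothed Capacity Theorem

**Remark 3.1 (Scope).** All statements hold with $\theta$ ranging over the whole of $\mathbb R^W$, and no constant depends on $\sigma$. Part (i) is distribution-free, but its bound is exponential. The sharp rate for the 0–1 loss in parts (ii) and (iii) is for diffuse distributions.

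**Theorem 3.2 (Smoothed Capacity Theorem).** *Consider a noisy ReLU network with $W$ parameters, $U$ units and $N$ nodes, and let $\gamma,\varepsilon,\delta\in(0,1/4)$.*

**(i) (Logical tameness)** *The function $(x,\theta)\mapsto F_\theta(x)$ is definable in the Pfaffian closure of the real field, and*
$$\operatorname{Pdim}(F)\le C\,W^2\,16^U .$$

**(ii) (Polynomial capacity)** *We have*
$$\operatorname{fat}_\gamma(F)\le C\,W\big(N+\log\log(1/\gamma)\big).$$
*Suppose further that the network is a smoothed classifier. Fix $t\in(0,1)$ and put $\tau=\min(t,1-t)$. Draw*
$$m\ \ge\ \frac{C}{\varepsilon^2}\left(W\Big(N+\log\frac1\tau+\log\log\frac M\varepsilon\Big)+\log\frac1\delta\right)$$
*independent examples from any labeled distribution whose input marginal is $M$-diffuse. With probability at least $1-\delta$, the empirical and true errors of $\mathbf 1[F_\theta>t]$ differ by at most $\varepsilon$ for every $\theta$.*

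**(iii) (Optimality)** *For all $k\ge4$ and $1\le n\le k$, there is a smoothed classifier of constant depth, with $O(k)$ nodes and $O(nk)$ weights, such that $\operatorname{fat}_\gamma(F)\ge nk(k-2)$ at $\gamma=2^{-k-1}$. For $\varepsilon<1/C$, agnostically learning its classifiers $\mathbf 1[F_\theta>1/2]$ under $2^{6k^2}$-diffuse distributions, with confidence $0.99$, requires $\Omega(nk^2/\varepsilon^2)$ examples.*

Part (iii) shows that the term $WN$ in part (ii) is optimal over the whole range from $W\asymp N$ to $W\asymp N^2$. The double logarithms are dominated by $N$ whenever $1/\gamma$ and $M/\varepsilon$ are at most $2^{2^N}$.

*Proof strategy.* Section 3.1 writes $F$ as a limit of Pfaffian functions. Section 3.2 approximates $F$ by a piecewise rational function of $\theta$ whose degree is logarithmic in the inverse accuracy. Section 3.3 shows that a doubly exponentially small error rarely changes the decision. Section 3.4 gives the lower bound.

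### 3.1 Logical Tameness of Gaussian Averages

Moving a facet of a polyhedron changes its Gaussian measure at a rate given by an integral over that facet. Differentiating again leads only to the same face or to smaller ones, so the resulting system is triangular. The identities below go back to Plackett [27], and the full system appears in [23].

For a positive definite $n\times n$ matrix $\Sigma$, let $\Psi(b,\Sigma)=\Pr[Y\le b]$, where $Y\sim\mathcal N(0,\Sigma)$ and the inequality is coordinatewise.

**Lemma 3.3 (Orthant probabilities are Pfaffian).** *Let $b:\mathbb R^k\to\mathbb R^n$ and $A:\mathbb R^k\to\mathbb R^{n\times d}$ be polynomial maps of degree at most $\Delta$. Then $\Psi(b,I+AA^\top)$ belongs to a Pfaffian chain on $\mathbb R^k$ of length at most $2^{n+1}$ and degree $O(n\Delta)$.*

*Proof.* Let $p_\Sigma$ be the density of $Y$, and write $\partial_j=\partial/\partial b_j$. For $S\subseteq[n]$, define the analytic functions
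$$\Psi_S=\int_{y_{S^c}\le b_{S^c}}p_\Sigma(b_S,y_{S^c})\,dy_{S^c},\qquad \kappa_S=\frac1{\det\Sigma_{SS}} .$$
In particular $\Psi_\emptyset=\Psi$.

**Step 1: Derivatives in $b$.** For $j\notin S$ we have $\partial_j\Psi_S=\Psi_{S\cup\{j\}}$. For the other derivatives, take the rows indexed by $S$ of the identity $\Sigma\nabla p_\Sigma(y)=-y\,p_\Sigma(y)$. Set $y_S=b_S$ and integrate over $y_{S^c}\le b_{S^c}$. This gives
$$(\partial_i\Psi_S)_{i\in S}=-\Sigma_{SS}^{-1}\Big(b_S\,\Psi_S+\Sigma_{SS^c}\,(\Psi_{S\cup\{j\}})_{j\notin S}\Big).$$
So each $\partial_i\Psi_S$ is a linear combination of the $\Psi_T$ with $T\supseteq S$. Its coefficients are polynomials of degree $O(n)$ in $b$, $\Sigma$ and the $\kappa_T$. Differentiating once more shows the same for $\partial_i\partial_j\Psi_S$.

**Step 2: Derivatives in $\Sigma$.** By the heat equation for $p_\Sigma$, the derivative of $\Psi_S$ in a symmetric direction $\dot\Sigma$ is $\frac12\sum_{i,j}\dot\Sigma_{ij}\,\partial_i\partial_j\Psi_S$. Also $d\kappa_S=-\kappa_S^2\,d(\det\Sigma_{SS})$.

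**Step 3: The chain.** Substitute the polynomial maps $b$ and $\Sigma=I+AA^\top$. The latter is positive definite on all of $\mathbb R^k$. List the $\kappa_S$ first, and then the $\Psi_S$ in order of decreasing $|S|$. By the chain rule, this is a Pfaffian chain with the stated length and degree. ∎

*Proof of Theorem 3.2(i).* Let $P$ be a polyhedron with constraints $a_j\cdot z\le b_j$ or $a_j\cdot z<b_j$, and let $A$ have rows $a_j$. Put $e_j=1$ for a weak constraint and $e_j=-1$ for a strict one. With $Z'$ an independent standard Gaussian vector,
$$\Psi(\lambda^2b+\lambda e,\ I+\lambda^4AA^\top)=\Pr\Big[a_j\cdot Z-b_j\le \frac{e_j}\lambda-\frac{Z'_j}{\lambda^2}\ \text{ for all }j\Big]\ \xrightarrow[\lambda\to\infty]{}\ \Pr[Z\in P]. \tag{1}$$
The limit holds because the indicators converge pointwise. No rank condition on $A$ is needed.

Let $F^\lambda_\theta(x)$ be the sum of the left side of (1) over the polyhedra of Lemma 2.3. By Lemma 3.3 and (F1), it is definable as a function of $(x,\theta,\lambda)$. Hence so is its limit $F$.

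Suppose that $F$ shatters $(x_i,t_i)_{i\le m}$, with $m\ge W$. Fix $2^m$ witnesses, and raise each $t_i$ slightly so that all the inequalities become strict. For a large fixed $\lambda$, the functions $\theta\mapsto F^\lambda_\theta(x_i)-t_i$ then realize all $2^m$ sign vectors. Each of them uses a chain of length at most $2^{U-1}2^{U+1}=4^U$ and degree $O(U^2)$. By (F2),
$$m\le O(W^216^U)+W\log(em/W),$$
and so $m=O(W^216^U)$. ∎

**Corollary 3.4 (Tame population risk).** *Let the inputs follow a finite Gaussian mixture, and let the targets be computed by a ReLU network. Then the population squared risk of any ReLU architecture is definable in an o-minimal structure, as a function of the weights and biases.*

*Proof.* Decompose by the activation patterns of both networks. The risk becomes a finite sum of terms $\mathbb E[Z^\beta\mathbf 1_P(Z)]$, with coefficients and constraints polynomial in $\theta$. Each term is a derivative at $u=0$ of
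$$\mathbb E[e^{u\cdot Z}\mathbf 1_P(Z)]=e^{|u|^2/2}\Pr[Z\in P-u].$$
This function is definable by (1), and derivatives of definable functions are definable. ∎

**Interpretation.** Noisy ReLU networks are learnable under every distribution. The nonsmooth Sard theorem and Kurdyka–Łojasiewicz inequality of [6] also apply to the Gaussian population risk at every depth.

### 3.2 The Double-Logarithmic Cost of a Margin

Replacing the expectation by a sample average takes $\operatorname{poly}(1/\gamma)$ draws, which costs a factor $\log(1/\gamma)$ in capacity. At the margins of Example 2.6, that factor is exponential. We instead replace the Gaussian density by a polynomial and integrate exactly.

**Lemma 3.5 (Polynomial densities).** *Let $q$ be a polynomial on $\mathbb R^d$ of degree at most $D$, where $D\ge2$, and let $\rho>0$. The class*
$$\widetilde F_\theta(x)=\int_{[-\rho,\rho]^d}\mathbf 1[f_\theta(x,\sigma z)>0]\,q(z)\,dz$$
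*has pseudo-dimension $O(W(N+\log D))$.*

*Proof.* Fix pairs $(x_i,t_i)_{i\le m}$.

**Step 1: Partition the parameters.** For each $i$ and $s$, join the $U$ constraints of $P_s$ at $x_i$ to the $2d$ constraints of the cube. This gives at most $2N$ constraints, of the form $a_j\cdot z\le b_j$ or $a_j\cdot z<b_j$. For a set $I$ of $d$ constraints, write $A_I$ and $b_I$ for their data. List the following polynomials in $\theta$:

- all entries of the $a_j$, and all $b_j$;
- all minors $\det A_I$;
- all expressions $b_j\det A_I-a_j\cdot\operatorname{adj}(A_I)\,b_I$.

Over all $i$ and $s$, these are $m2^{O(N)}$ polynomials of degree at most $(d+1)U$. By (F3), their signs divide $\mathbb R^W$ into at most $(m2^{O(N)})^W$ classes. Fix one class.

**Step 2: The polytopes have fixed combinatorics.** Fix $i$ and $s$. The signs determine whether some constraint with $a_j=0$ is false, in which case the contribution is zero. Otherwise, making all inequalities weak changes the region by a null set and gives a polytope $Q$.

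The signs determine which points $A_I^{-1}b_I$ exist and lie in $Q$. These are the vertices of $Q$. The signs also determine which constraints are tight at each of them. Hence they determine the face lattice and the dimension of $Q$. We may assume that $\dim Q=d$.

**Step 3: A fixed oriented triangulation.** Order the sets $I$, and let $v(G)$ be the first vertex of a face $G$ in this order. Triangulate each face $G$ recursively, by coning from $v(G)$ over the facets of $G$ that do not contain $v(G)$. The simplices of $Q$ then have vertices $v_l=v(G_l)$, where
$$G_0\subset\dots\subset G_d=Q$$
is a flag of faces with $v_l\notin G_{l-1}$ for $l\ge1$.

For each $l\ge1$, choose a constraint $j_l$ that is tight on $G_{l-1}$ but not on $G_l$. It cuts out exactly the facet $G_{l-1}$ of $G_l$. Its slack is therefore zero at $v_0,\dots,v_{l-1}$ and positive at $v_l$. So the matrix
$$\big(-a_{j_l}\cdot(v_{l'}-v_0)\big)_{l,l'=1}^d$$
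is triangular with positive diagonal. It follows that $\det(v_1-v_0,\dots,v_d-v_0)$ has the sign of $\det(-a_{j_1},\dots,-a_{j_d})$, which is constant on the class.

**Step 4: Integrate and count.** Pull each simplex back to the standard simplex. By Step 3, the integral of $q$ over it is a fixed polynomial of degree at most $D+d$ in the coordinates of its vertices.

Let $\Pi_i$ be the product of the minors listed for $x_i$ that are nonzero on the class. By Cramer's rule, each vertex coordinate is a polynomial in $\theta$ divided by $\Pi_i$, and both have degree $2^{O(N)}$. On the class, therefore,
$$\Pi_i^{2(D+d)}\big(\widetilde F_\theta(x_i)-t_i\big)$$
equals a fixed polynomial in $\theta$ of degree at most $D2^{O(N)}$. Apply (F3) to these $m$ polynomials and sum over the classes. There are at most $(mD2^{O(N)})^{2W}$ sign vectors in all.

If the pairs are shattered, this number is at least $2^m$. Thus $m=O(W(N+\log D+\log W))$, and $W\le N^2$ finishes the proof. ∎

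**Proposition 3.6 (Algebraic surrogate).** *For each $\gamma\in(0,1/4)$, there is a class $\widetilde F$ with $|F_\theta(x)-\widetilde F_\theta(x)|\le\gamma/2$ for all $x$ and $\theta$, and with*
$$\operatorname{Pdim}(\widetilde F)=O\big(W(N+\log\log(1/\gamma))\big).$$

*Proof.* Let $\rho=\sqrt{2\ln(8d/\gamma)}$. The Gaussian mass outside $[-\rho,\rho]^d$ is at most $\gamma/4$. Put $r=\lceil4d\rho^2\rceil$ and
$$q(z)=(2\pi)^{-d/2}\sum_{j<r}\frac{(-|z|^2/2)^j}{j!}.$$
On the cube, $q$ differs from the Gaussian density by at most $(ed\rho^2/(2r))^r\le e^{-4d\rho^2}$. The cube has volume at most $e^{d\rho^2}$, so the integrated error is at most $\gamma/4$. Apply Lemma 3.5 with $D=2r=O(d\log(d/\gamma))$. ∎

Pairs that $F$ shatters with margin $\gamma$ are also shattered by $\widetilde F$. This proves the first claim of Theorem 3.2(ii).

### 3.3 Spectral Weight and Thin Decision Boundaries

To pass from the surrogate to the exact classifier, we bound the region where $F_\theta$ is very close to $t$, uniformly in $\theta$. The derivatives of a smoothed indicator are its Hermite coefficients. A set with few boundary pieces cannot have all its Hermite weight in high degrees. So at every point, some derivative of bounded order is bounded away from zero.

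**Lemma 3.7 (Thin boundaries).** *Let $A\subseteq\mathbb R^d$ have an indicator that is constant on each open cell of an arrangement of $K\ge1$ hyperplanes. Put $G(x)=\Pr[x+Z\in A]-t$ and $\tau=\min(t,1-t)>0$. For each $\eta\in(0,1/4)$ there is $\gamma\in(0,1/4)$, depending only on $K,d,\tau,\eta$, such that*
$$\log\log(1/\gamma)=O\big(\log(Kd/\tau)+\log\log(1/\eta)\big)$$
*and the set $\{|G|\le\gamma\}$ fills at most an $\eta$ fraction of every unit ball.*

*Proof.* Fix $x$ and let $h(z)=\mathbf 1_A(x+z)-t$, so that $\tau\le|h|\le1$. Let $w_k$ be the squared norm of the degree-$k$ Hermite component of $h$. Then $\sum_kw_k\le1$. Expanding $G(x+u)=\mathbb E[h(Z)e^{u\cdot Z-|u|^2/2}]$ in $u$ gives
$$\|\nabla^kG(x)\|^2=k!\,w_k, \tag{2}$$
where the norm is the Euclidean norm of the $d^k$ entries.

**Step 1: Some low degree has weight.** Let $Z'$ be an independent copy of $Z$, and put $Z_s=Z\cos s+Z'\sin s$. This process is stationary, and it crosses a given hyperplane at most twice per period, almost surely. A hyperplane therefore separates $Z_0$ from $Z_\omega$ with probability at most $\omega/\pi$. Taking $\omega=\tau^2/K$ gives
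$$\sum_k(\cos\omega)^kw_k=\mathbb E[h(Z_0)h(Z_\omega)]=\mathbb E[h^2]-\tfrac12\Pr[h(Z_0)\ne h(Z_\omega)]\ge\tfrac23\tau^2 .$$
Let $k_0=\lceil2\omega^{-2}\ln(3/\tau^2)\rceil$. Since $\cos\omega\le e^{-\omega^2/2}$, the terms with $k\ge k_0$ contribute at most $\tau^2/3$. So some $k<k_0$ has $w_k\ge\tau^2/(3k_0)$.

**Step 2: A directional derivative is large nearby.** By (2), some entry of $\nabla^kG(x)$ has magnitude at least $d^{-k/2}\sqrt{k!\,w_k}$. By polarization, every entry is at most $e^k\max_{|v|=1}|\partial_v^kG(x)|$ in magnitude. Hence some unit vector $v$ satisfies
$$|\partial_v^kG(x)|\ge a\sqrt{k!},\qquad\text{where } a=\frac{\tau\,(e\sqrt d)^{-k_0}}{\sqrt{3k_0}} .$$
Identity (2) holds at every point, so the gradient of $\partial_v^kG$ has norm at most $\sqrt{(k+1)!}\le\sqrt{k_0\,k!}$ everywhere. Thus $|\partial_v^kG|\ge a/2$ on the ball of radius $\ell=a/(2\sqrt{k_0})$ around $x$.

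**Step 3: Sublevel sets on a line.** We recall a standard estimate [8]. If $k\ge1$ and $|g^{(k)}|\ge a/2$ on a compact interval, then the set $\{|g|\le\gamma\}$ has measure
$$L\le2k(2\gamma/a)^{1/k}.$$
To see this, suppose $L>0$, and choose points $s_0<\dots<s_k$ in the set with consecutive gaps at least $L/k$. Their divided difference satisfies
$$\frac a{2\,k!}\le\big|g[s_0,\dots,s_k]\big|\le\sum_{i=0}^k\frac{\gamma\,(k/L)^k}{i!\,(k-i)!}=\frac{\gamma\,(2k/L)^k}{k!}.$$

**Step 4: Sublevel sets in a ball.** Put
$$\gamma=\frac a4\Big(\frac{\eta\,\ell}{2^d\,d\,k_0}\Big)^{k_0}.$$
This number does not depend on $x$, and it satisfies the stated bound.

If $k=0$, the set $\{|G|\le\gamma\}$ misses the ball of Step 2. If $k\ge1$, it meets each chord parallel to $v$ in measure at most $2\eta\ell/(2^dd)$. The volume of the ball is at least $2\ell/d$ times that of its central cross-section. So the set fills at most an $\eta2^{-d}$ fraction of the ball.

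This holds for every ball of radius $\ell$, and $\ell\le1$. Given a unit ball, integrate the bound over all centers in the concentric ball of radius $2$. By Fubini's theorem, the set fills at most an $\eta$ fraction of the unit ball. ∎

*Proof of Theorem 3.2(ii), second claim.* For every $\theta$, the proof of Lemma 2.3 shows that $\mathbf 1[g_\theta>0]$ is constant on the open cells of an arrangement of $K=U2^U$ hyperplanes. Rescale space by $1/\sigma$ and apply Lemma 3.7 with $\eta=\varepsilon/(4M)$. Since the input marginal $\mu$ is $M$-diffuse, we obtain a single $\gamma$ such that
$$\mu\{|F_\theta-t|\le\gamma\}\le\varepsilon/4\quad\text{for all }\theta .$$
The surrogate of Proposition 3.6 for this $\gamma$ has pseudo-dimension
$$V=O\big(W(N+\log(1/\tau)+\log\log(M/\varepsilon))\big).$$

Put $c_\theta=\mathbf 1[F_\theta>t]$, $\tilde c_\theta=\mathbf 1[\widetilde F_\theta>t]$ and $e_\theta=\mathbf 1[|\widetilde F_\theta-t|\le\gamma/2]$. Pointwise,
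$$|c_\theta-\tilde c_\theta|\le e_\theta\le\mathbf 1[|F_\theta-t|\le\gamma].$$
The classes $\{\tilde c_\theta\}$ and $\{e_\theta\}$ have VC dimension $O(V)$. By (F4), with probability at least $1-\delta$, the sample estimates the error of every $\tilde c_\theta$ and the mean of every $e_\theta$ within $\varepsilon/4$.

On this event, replacing $\tilde c_\theta$ by $c_\theta$ changes the true error by at most $\varepsilon/4$ and the empirical error by at most $\varepsilon/2$. The total deviation is at most $\varepsilon$. ∎

### 3.4 Noise as a Substitute for Depth

A deep network can read many bits from one weight by extracting them layer by layer [3, 4]. A noisy network can do this in constant depth, because integrating a random binary digit produces a triangle wave.

*Proof of Theorem 3.2(iii).* By rescaling, assume $\sigma=1$. We describe particular settings of the weights. Letting all the weights vary only enlarges the class.

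**Step 1: The network.** The input has four blocks, of sizes $k$, $n$, $k-2$ and $k$. The first layer maps each coordinate $y$ to $\operatorname{ReLU}(Hy)-\operatorname{ReLU}(Hy-1)$, where $H$ is large. Call the resulting blocks $e^1,\dots,e^4$. The network then computes
$$\alpha=\sum_{q\le n}\operatorname{ReLU}\Big(\sum_{p\le k}\theta_{pq}e^1_p+e^2_q-1\Big),\qquad \beta=\sum_{j\le k-2}\operatorname{ReLU}(e^3_j+e^4_j-1),$$
$$c=\sum_{j\le k-2}2^{-j-1}e^3_j,\qquad u=\sum_{l\le k}2^{-l}e^4_l .$$
It accepts if exactly one of the statements "$c\le u<\alpha$" and "$\beta=1$" holds. When $c,u,\alpha\in2^{-k}\mathbb Z$ and $\beta\in\{0,1\}$, a constant number of ReLU units make this decision exactly. The network has constant depth, $O(k)$ nodes and $O(nk)$ weights.

**Step 2: The acceptance probability.** Let $x_{pqj}$ have value $H$ at positions $p$, $q$ and $j$ of the first three blocks respectively, value $-H$ elsewhere in those blocks, and value $0$ in the fourth block. Give each $\theta_{pq}$ a binary expansion $0.a_1\dots a_k$ with $a_1=a_k=1$.

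For large $H$, the following holds at input $x_{pqj}+Z$ except with probability $2^{-k-2}$. The first three blocks are the one-hot codes of $p$, $q$ and $j$, and $e^4$ records the signs of the noise in the fourth block. In that case $\alpha=\theta_{pq}$, $c=2^{-j-1}$, and $\beta$ is the $j$th binary digit of $u$.

Let $r_j(v)$ be $1$ if the $j$th binary digit of $v$ is $0$, and $-1$ otherwise. The signs of the noise are independent fair bits. So, up to an error of $2^{-k-2}$,
$$F_\theta(x_{pqj})-\tfrac12=\int_{2^{-j-1}}^{\theta_{pq}}r_j(v)\,dv=\operatorname{dist}(\theta_{pq},2^{1-j}\mathbb Z)-2^{-j-1}. \tag{3}$$

**Step 3: Shattering.** Modulo $2^{1-j}$, the number $\theta_{pq}$ equals $2^{-j}a_j+2^{-j-1}a_{j+1}$ plus a remainder in $[2^{-k},\,2^{-j-1}-2^{-k}]$. The right side of (3) is therefore at least $2^{-k}$ if $a_j\ne a_{j+1}$, and at most $-2^{-k}$ otherwise.

The free digits $a_2,\dots,a_{k-1}$ give all sign patterns for $j\le k-2$, independently for each pair $(p,q)$. So the $nk(k-2)$ points are shattered at level $1/2$, with margin $\frac34\,2^{-k}$.

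**Step 4: Sample complexity.** By (2), each $F_\theta$ is $1$-Lipschitz. The witnesses thus have constant labels on the balls of radius $\zeta=2^{-k-2}$ around these points. Every mixture of the uniform distributions on these balls is diffuse with $M=\zeta^{-d}\le2^{6k^2}$.

A learner for such mixtures gives a learner on the centers. Jitter each example within its ball, run the learner, and label each center by the majority label of the resulting hypothesis on its ball. The Bayes classifier belongs to the class, so this rounding at most doubles the excess error. The lower bound in (F4) now applies. ∎

**Interpretation.** Without smoothing, the same architecture has VC dimension $O(W\log W)$ [3]. Smoothing makes every acceptance probability Lipschitz, yet it raises the sample complexity by a factor of $\Omega(N/\log N)$.

### 3.5 The Limits of Definability

For deterministic models, o-minimality alone gives finite VC dimension. One might expect part (i) to follow from the same general principle. The next result, proved in Appendix A, shows that it does not.

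**Proposition 3.8 (Smoothing can destroy learnability).** *There is a family $(A_\theta)_{\theta\in(0,1)}$ of subsets of $\mathbb R^3$, definable in an o-minimal expansion of the real exponential field, such that the classifiers*
$$x\mapsto\mathbf 1\big[\Pr[x+Z\in A_\theta]>1/2\big]$$
*have infinite VC dimension on $[0,1]^3$. In particular, these Gaussian integrals are not definable in any o-minimal structure.*

## 4 Related Work

### 4.1 Capacity of Deterministic Networks

Goldberg and Jerrum [14] bounded VC dimension by counting polynomial sign patterns. Karpinski and Macintyre [19] did the same for Pfaffian functions, using Khovanskii's theorem [20]. Bartlett, Harvey, Liaw and Mehrabian [3] gave nearly tight bounds for ReLU networks, including an $O(WU)$ upper bound. Kratsios et al. [24] derive finite sample complexity for general definable architectures. These results concern finite compositions of operations. We use their counting methods, and our lower bound adapts the bit extraction of [3, 4].

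### 4.2 Averaged and Noisy Predictors

Koiran [22] approximated volumes of definable sets by sampling. Ben Yaacov [5] and Anderson and Benedikt [1] showed that averaging preserves scale-sensitive learnability. Fathollah Pour and Ashtiani [12] bounded the sample complexity of noisy recurrent networks under the ramp loss. Each of these results involves a positive tolerance or margin, so none bounds the VC dimension of the thresholded average.

Step 1 of Lemma 3.7 combines Kane's rotation argument [18] with the passage from noise sensitivity to Hermite concentration in [21]. The use of bracketing under a density bound follows a familiar pattern; see [15].

### 4.3 Integration in O-Minimal Structures

Parametric integrals of globally subanalytic functions are definable in $\mathbb R_{\mathrm{an},\exp}$ [9, 11]. Bolte, Le and Pauwels [7] use this fact to analyze stochastic optimization. The Gaussian density is not globally subanalytic. Kaiser [16] studies which measures have tame integrals, and Kaiser and Ruppert [17] obtain asymptotic expansions for Gaussian integrals over subanalytic sets.

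The differential system of Lemma 3.3 was used by Koyama and Takemura [23] for numerical evaluation. We use its triangular form to obtain tameness and capacity bounds. Proposition 3.8 rests on Le Gal's criterion for o-minimality [26]. Our addition is that his genericity argument can be carried out under an integral constraint.

## 5 Discussion

**The distribution-free gap.** For arbitrary input distributions, the worst-case VC dimension lies between $\Omega(WN)$ and $O(W^216^U)$. We have not closed this gap. By part (ii), any shattering of substantially more than $WN$ points must use margins below $2^{-2^N}$.

**Exact and sampled votes.** Our lower bound uses margins of size $2^{-\Theta(N)}$. It concerns the exact smoothed classifier, and it does not apply to a vote over polynomially many noise samples.

**Beyond polyhedra.** The upper bounds use the fact that the noise enters piecewise linearly. Proposition 3.8 shows that some hypothesis beyond o-minimality is needed, but its construction uses a generic smooth function. We do not know whether the VC dimension stays finite for smoothed sigmoid or attention networks, or for ReLU networks with Gaussian noise on all their weights.

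## Appendix A. A Tame Family Whose Smoothing Is Not Learnable

For $f\in C^\infty(\mathbb R)$ and a tuple $x=(x_1,\dots,x_n)$ of distinct points, write
$$J^mf(x)=(f^{(j)}(x_i))_{i\le n,\ 0\le j\le m}\in\mathbb R^{n(m+1)}.$$

**Theorem A.1 (Le Gal [26]).** *Suppose that for every such tuple $x$ there is a constant $c$ with*
$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(x,J^mf(x))\ge n(m+1)-c\quad\text{for all }m.$$
*Then the expansion of the real field by $f|_{[0,1]}$ is o-minimal.*

A rational affine change of variable preserves the hypothesis, so we may replace $[0,1]$ by $[-2,12]$.

**Lemma A.2 (Smooth functions are tame averages).** *Let $h\in C^\infty(\mathbb R)$ be supported in $[-1,1]$. There is a compactly supported smooth function $\xi$ on $\mathbb R^2$ such that $\mathbb E[\xi(u,Z)]=h(u)$ for all $u$. It is definable in an o-minimal structure that also defines $\exp$ and $\Phi$.*

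*Proof.* Fix a smooth cutoff $\chi$, definable from $\exp$, that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Put $Sf(u)=\mathbb E[(\chi f)(u+Z)]$, and let
$$E=\{f\in C^\infty(\mathbb R):\ f(u+10)=Sf(u)-h(u)\ \text{ for }|u|\le2\}.$$
This is a closed affine subspace of a Fréchet space, and it contains $-h(\cdot-10)$. It is therefore a nonempty Baire space. Let $E_0$ be its direction space, which is defined by the same condition with $h=0$.

**Step 1: Jets are unconstrained.** We claim that $f\mapsto J^mf(x)$ maps $E_0$ onto $\mathbb R^{n(m+1)}$. It suffices to show that every finitely supported distribution $T$ that annihilates $E_0$ is zero.

Write $T=T_1+T_2$, where $T_2$ is supported in $I=[8,12]$ and $T_1$ is supported outside $I$. Choose a smooth cutoff $\chi_1$ that equals $1$ near $I$ and vanishes on $[-2,2]$ and near the support of $T_1$. For each $g\in C_c^\infty(\mathbb R\setminus I)$, the function $g+\chi_1\cdot(Sg)(\cdot-10)$ lies in $E_0$. Hence
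$$T_1g+\int g\,\chi\,\psi=0,$$
where $\psi(v)$ is the result of applying $T_2$ to $u\mapsto\varphi(v-u+10)$.

A finitely supported distribution that equals a smooth function is zero. So $T_1=0$, and $\psi=0$ on $[-1,1]$. Now
$$\psi(v)=\varphi(v)\sum_ip_i(v)e^{c_iv},$$
with one nonzero polynomial $p_i$ for each point in the support of $T_2$, and with distinct $c_i$. A nonempty sum of this form cannot vanish on an interval. Thus $T_2=0$.

**Step 2: A generic element satisfies Theorem A.1.** Fix $n$ and $m$, a compact set $K$ of tuples of distinct points, and an algebraic set $V\subseteq\mathbb R^{n+n(m+1)}$ that is defined over $\mathbb Q$ and has dimension less than $n(m+1)$. The set of $f\in E$ with $(x,J^mf(x))\notin V$ for all $x\in K$ is open. We show that it is dense.

By Step 1 and compactness, there is a finite-dimensional subspace $E_1\subseteq E_0$ on which $g\mapsto J^mg(x)$ is surjective for every $x$ in a neighborhood of $K$. For any $f\in E$, the map
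$$(x,g)\mapsto\big(x,J^m(f+g)(x)\big)$$
is then a submersion. The set $V$ is a finite union of manifolds of codimension greater than $n$. Its preimage thus has dimension less than $\dim E_1$, and it projects to a null subset of $E_1$. So $f+g$ avoids $V$ on $K$ for arbitrarily small $g\in E_1$.

Countably many choices of $(n,m,K,V)$ cover all cases, so Baire's theorem gives one $f\in E$ that avoids them all. A point of transcendence degree $r$ lies in an algebraic set over $\mathbb Q$ of dimension at most $r$. Hence $f$ satisfies the hypothesis of Theorem A.1 with $c=0$.

**Step 3: The integrand.** Take the Pfaffian closure of the structure generated by $f|_{[-2,12]}$. It is o-minimal, and it defines $\exp$, $\Phi$ and
$$\xi(u,v)=\chi(u)\big((\chi f)(u+v)-f(u+10)\big).$$
Since $f\in E$, we have $\mathbb E[\xi(u,Z)]=\chi(u)h(u)=h(u)$. ∎

*Proof of Proposition 3.8.* Enumerate, by $j=1,2,\dots$, all sign patterns on the sets $\{1,\frac12,\dots,\frac1n\}$ for $n\ge1$. Distinct translates of $\varphi$ are linearly independent on $(1,2)$. So there is $p_j\in C_c^\infty((1,2))$ such that $\mathbb E[p_j(x+Z)]=\pm1$ at the points of the $j$th pattern, with the prescribed signs.

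We choose a decreasing sequence $\theta_j\in(0,1/2)$ inductively. Put $\varepsilon_0=1$, $\varepsilon_j=\theta_j^{\,j+1}$ and $h_j(u)=\varepsilon_j\,p_j(u/\theta_j)$. We require
$$\|h_j\|_{C^j}\le4^{-j}\varepsilon_{j-1},\qquad\sum_{l<j}\big|\mathbb E[h_l(\theta_j(x+Z))]\big|\le\frac{\varepsilon_j}3\quad\text{for all }x\in[0,1].$$
Both conditions hold for small $\theta_j$. The first left side is at most $\theta_j\|p_j\|_{C^j}$. In the second, $h_l$ vanishes below $\theta_l$, so the Gaussian tail makes each term decay faster than any power of $\theta_j$.

The function $h=\sum_jh_j$ is smooth and supported in $[0,1]$. Consider $\mathbb E[h(\theta_j(x+Z))]$ at a point $x$ of the $j$th pattern. The $j$th term contributes $\pm\varepsilon_j$. The earlier terms contribute at most $\varepsilon_j/3$ in total, and so do the later terms. The signs therefore form the $j$th pattern.

Take $\xi$ from Lemma A.2, choose $\kappa>0$ with $\kappa\|\xi\|_\infty\le1/2$, and define
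$$A_\theta=\big\{y\in\mathbb R^3:\ \Phi(y_3)<\tfrac12+\kappa\,\xi(\theta y_1,y_2)\big\}.$$
This family is definable. Since $\Phi(Z_3)$ is uniform on $(0,1)$,
$$\Pr[(x,0,0)+Z\in A_\theta]=\tfrac12+\kappa\,\mathbb E[h(\theta(x+Z_1))].$$
The smoothed classifiers thus shatter $\{(1/i,0,0):i\le n\}$ for every $n$. The last assertion of the proposition follows from (F1). ∎
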